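\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Complexity of an Inertial Projection Method\\ on Affine and on Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Shehu, Iyiola, Li and Dong studied an inertial projection method with Armijo search for uniformly continuous variational inequalities, assuming that the feasible set is affine. We ask what this assumption is worth in iterations. For the feasible form of the method, which is the Solodov--Svaiter method with inertia, we find the worst-case number of iterations needed to reach residual $\eps$, on affine sets and on general convex sets, for every modulus of continuity. For $L$-Lipschitz operators, $L\ge1$, the two orders are $L^2\eps^{-2}$ and $L^3\eps^{-2}$, whereas the standard analysis gives $O(\eps^{-4})$. For $\nu$-H\"older operators the exponents of $1/\eps$ differ: they are $2/\nu$ and $2/\nu+2(1-\nu)/(1+\nu)$. The lower bounds come from monotone problems in dimensions three and five. We also prove linear convergence for Lipschitz operators under a local error bound, where the earlier estimates for this method were sublinear.
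\end{abstract}

\section{Introduction}\label{Sec:Intro}

\noindent
We begin with the classes of mappings to be considered. Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

\begin{dfn}\label{Def:classes}
A {\em modulus} is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$ for all $t$. A mapping $F:C\to H$
\begin{itemize}
\item[{\rm(a)}] is {\em monotone} if $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in C$;
\item[{\rm(b)}] is {\em pseudo-monotone} if $\ip{F(x)}{y-x}\ge0$ implies $\ip{F(y)}{y-x}\ge0$ for all $x,y\in C$;
\item[{\rm(c)}] {\em has modulus} $\omega$ if $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ for all $x,y\in C$.
\end{itemize}
\end{dfn}

\noindent
A uniformly continuous mapping on a convex set has a concave modulus of continuity, and adding $t$ to it gives a modulus in the above sense. The variational inequality VI$(F,C)$ asks for $x\in C$ with
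\[
\ip{F(x)}{y-x}\ge0\qquad\forall y\in C .
\]
Its solutions are the zeros of the residual $r(x):=x-P_C(x-F(x))$.\\

\noindent
For Lipschitz continuous monotone $F$, Korpelevich's extragradient method \cite{Korpelevich} reaches residual $\eps$ in $O(\eps^{-2})$ iterations, and Tseng \cite{Tseng} showed that it converges linearly under a local error bound. Dang and Lan \cite{DangLan} obtained complexity bounds for H\"older continuous and generalized monotone operators. When the step-size of this method is found by backtracking, every trial costs a projection onto $C$.\\

\noindent
Iusem and Svaiter \cite{IusemSvaiter} and Solodov and Svaiter \cite{SolodovSvaiter} avoid that cost by searching along a feasible segment. The basic method of \cite{SolodovSvaiter} is
\begin{equation}\label{SS}
\left\{\begin{array}{l}
y_n=x_n-\eta_n r(x_n),\\
C_n=\{x\in H:\ip{F(y_n)}{x-y_n}\le0\},\\
x_{n+1}=P_{C\cap C_n}(x_n),
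\end{array}\right.
\end{equation}
with $\eta_n$ given by an Armijo rule; in \cite{IusemSvaiter} the update is $P_CP_{C_n}(x_n)$. The usual analysis bounds the length of a step from below by the distance from $x_n$ to $C_n$, and hence by a multiple of
\begin{equation}\label{classical}
\eta_n\|r(x_n)\|^2/\|F(y_n)\| .
\end{equation}
In a constrained problem $F$ need not vanish at a solution, so \eqref{classical} is only quadratic in the residual. For Lipschitz $F$ it leads to the complexity $O(\eps^{-4})$. Under a local error bound it leads to the sublinear estimate $O(1/\sqrt n)$ for the distance to the solution set; see Solodov \cite{Solodov} and, for a variant, He \cite{He}. We know of no better estimates for \eqref{SS} on general convex sets. The difficulty is absent when $C=H$. In that case Yoon, Choudhury, Greenberg and Loizou \cite{Yoon}, using a different line search, recently gave Lipschitz and H\"older rates, and a linear rate under strong monotonicity.\\

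\noindent
Shehu, Iyiola, Li and Dong \cite{SILD} (see also \cite{SI}) combined this search with the inertial step $w_n=x_n+\alpha_n(x_n-x_{n-1})$ of Alvarez and Attouch \cite{AlvarezAttouch}. They take $F$ uniformly continuous and $C$ {\em affine}, and their rate is $\min_{k\le n}\|x_{k+1}-w_k\|^2=O(1/n)$. Neither hypothesis is visible in this rate, which concerns the steps. This suggests the question studied here: {\em how many iterations are needed to make the residual small, and does the answer depend on whether $C$ is affine?}\\

\noindent
We answer this for every modulus. The table shows two special cases. Here $R$ is the initial distance to the solutions, $G:=\sup_n\|F(y_n)\|$, $L\ge1$, $0<\nu<1$, and $\eps$ is small.

\begin{center}\small
\begin{tabular}{lccc}
\toprule
$\omega(t)$ & bound from \eqref{classical} & affine $C$ & convex $C$\\
\midrule
$Lt$ & $O(G^2L^2R^2\eps^{-4})$ & $\Theta(L^2R^2\eps^{-2})$ & $\Theta(L^3R^2\eps^{-2})$\\[1mm]
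$t+t^\nu$ & $O(G^2R^2\eps^{-\frac2\nu-2})$ & $\Theta(R^2\eps^{-\frac2\nu})$ & $\Theta\big(R^2\eps^{-\frac2\nu-\frac{2(1-\nu)}{1+\nu}}\big)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
The affine upper bound follows the unconstrained argument. The main results are the upper and lower bounds for convex sets (Theorems~\ref{Thm:upper} and~\ref{Thm:lower}) and linear convergence under a local error bound (Theorem~\ref{Thm:linear}). To our knowledge they are new also for the non-inertial method \eqref{SS}. The idea of the upper bound is that a step much shorter than the residual must decrease a gap function, and that only movement of the iterates can increase this function again.\\

\noindent
Section~\ref{Sec:Prelims} collects auxiliary results and Section~\ref{Sec:Method} states the method. Section~\ref{Sec:Convergence} proves the basic estimates, from which Section~\ref{Sec:Rate} derives the rates. Section~\ref{Sec:Examples} gives the matching examples, and Section~\ref{Sec:Final} discusses what remains open.

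\section{Preliminaries}\label{Sec:Prelims}

\noindent
The projection satisfies $\ip{u-P_Cu}{z-P_Cu}\le0$ for $u\in H$ and $z\in C$. For $x,z\in C$, the choice $u=x-F(x)$ gives
\[
\ip{F(x)}{x-z}\le\ip{F(x)}{r(x)}-\|r(x)\|^2+\ip{r(x)}{x-z}.
\]
In particular,
\begin{align}
\|r(x)\|^2&\le\ip{F(x)}{r(x)},\label{proj1}\\
\ip{F(x)}{x-z}&\le\ip{F(x)}{r(x)}+\|r(x)\|\,\|x-z\|.\label{proj2}
\end{align}

\noindent
A modulus is an increasing bijection of $[0,\infty)$, and $\omega(t)/t$ is non-increasing. For $e>0$ define two lengths $d,\delta$ and two slopes $K=K(e)$, $\Lambda=\Lambda(e)$ by
\begin{equation}\label{scales}
\omega(d)=e,\qquad \delta\,\omega(\delta)=e^2,\qquad
K:=\frac{\omega(d)}d=\frac ed,\qquad \Lambda:=\frac{\omega(\delta)}\delta=\frac{e^2}{\delta^2}.
\end{equation}
Since $\omega(t)\ge t$, we have $d\le\delta\le e$ and $1\le\Lambda\le K$. Moreover, for $t\ge0$,
\begin{equation}\label{slopes}
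\begin{aligned}
K\min\{t,d\}&\le\omega(t)\le K\max\{t,d\},\\
\Lambda\min\{t,\delta\}&\le\omega(t)\le\Lambda\max\{t,\delta\}.
\end{aligned}
\end{equation}
If $\omega(t)=Lt$, then $K=\Lambda=L$. If $\omega(t)=t+t^\nu$, then $K\asymp e^{-(1-\nu)/\nu}$ and $\Lambda\asymp e^{-2(1-\nu)/(1+\nu)}$ as $e\to0$.\\

\noindent
As in the analysis of universal gradient methods \cite{Nesterov}, we treat $F$ as Lipschitz continuous up to an error. We use the Kirszbraun--Valentine theorem \cite{Valentine}: a Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant.

\begin{lem}\label{Lem:approx}
If $F$ has modulus $\omega$, there is a $\Lambda$-Lipschitz mapping $\Phi:H\to H$ with $\|\Phi(x)-F(x)\|\le2\Lambda\delta$ for all $x\in C$.
\end{lem}

\begin{proof}
Let $Z$ be a maximal subset of $C$ whose points have mutual distances at least $\delta$. By \eqref{slopes}, $F$ is $\Lambda$-Lipschitz on $Z$; let $\Phi$ be a $\Lambda$-Lipschitz extension of $F|_Z$. Every $x\in C$ is within $\delta$ of a point of $Z$, so $\|\Phi(x)-F(x)\|\le\Lambda\delta+\omega(\delta)=2\Lambda\delta$.
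\end{proof}

\noindent
The next lemma concerns Fukushima's regularized gap function \cite{Fukushima}.

\begin{lem}\label{Lem:gap}
Let $\Phi$ be $\Lambda$-Lipschitz, and put
\[
\varphi(x):=\max_{z\in C}\Big\{\ip{\Phi(x)}{x-z}-\frac\Lambda2\|x-z\|^2\Big\},\qquad x\in C.
\]
Then $\varphi\ge0$, and for $x,x+u\in C$,
\[
\varphi(x+u)\le\varphi(x)+\ip{\Phi(x)}u+3\sqrt{\Lambda\varphi(x)}\,\|u\|+3\Lambda\|u\|^2 .
\]
\end{lem}

\begin{proof}
Denote the expression in braces by $\psi_x(z)$ and its maximizer by $\bar z$. Strong concavity gives $\psi_x(z)\le\varphi(x)-\frac\Lambda2\|z-\bar z\|^2$ on $C$. Taking $z=x$, we get $\varphi(x)\ge0$ and $\|x-\bar z\|\le\sqrt{2\varphi(x)/\Lambda}$. With $b:=\Phi(x+u)-\Phi(x)$ we have, for $z\in C$,
\begin{align*}
\psi_{x+u}(z)&=\psi_x(z)+\ip{\Phi(x)}u+\ip bu-\tfrac\Lambda2\|u\|^2+\ip{b-\Lambda u}{x-z}\\
&\le\varphi(x)+\ip{\Phi(x)}u+\tfrac\Lambda2\|u\|^2+2\Lambda\|u\|\,\|x-\bar z\|\\
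&\qquad+2\Lambda\|u\|\,\|z-\bar z\|-\tfrac\Lambda2\|z-\bar z\|^2 .
\end{align*}
The last line is at most $2\Lambda\|u\|^2$, and the claim follows.
\end{proof}

\noindent
The condition $\alpha<1/3$ below goes back to \cite{AlvarezAttouch}, where the inertial parameters are non-decreasing. We need a version that allows arbitrary parameters and a small error, so we include a proof.

\begin{lem}\label{Lem:energy}
Let $0\le\alpha<1/3$, $\tau:=(1-3\alpha)/16$ and $j\le n$. Given $\xi_{j-1},\dots,\xi_n\in H$ and $\alpha_k\in[0,\alpha]$, put $v_k:=\xi_k-\xi_{k-1}$ and $s_k:=v_{k+1}-\alpha_kv_k$. If $\ip{\xi_{k+1}}{s_k}\le\tau\|s_k\|^2$ for $j\le k<n$, then
\[
\|\xi_n\|^2+\frac{1-3\alpha}2\sum_{k=j+1}^n\|v_k\|^2\le(\|\xi_j\|+\|v_j\|)^2 .
\]
\end{lem}

\begin{proof}
Let $V_k:=\max\{\ip{\xi_k}{v_k},0\}$ and $P:=\sum_{k=j+1}^n\|v_k\|^2$. We have
\[
\ip{\xi_{k+1}}{v_{k+1}}=\alpha_k\ip{\xi_k}{v_k}+\alpha_k\ip{v_{k+1}}{v_k}+\ip{\xi_{k+1}}{s_k}.
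\]
Since $\|s_k\|^2\le2\|v_k\|^2+2\|v_{k+1}\|^2$ and $\alpha/2+2\tau=(1+\alpha)/8$, it follows that
\begin{equation}\label{Vrec}
V_{k+1}\le\alpha V_k+\frac{1+\alpha}8\big(\|v_k\|^2+\|v_{k+1}\|^2\big).
\end{equation}
Summation gives $(1-\alpha)\sum_{k=j+1}^nV_k\le\alpha V_j+\frac{1+\alpha}8(\|v_j\|^2+2P)$. Also,
\begin{equation}\label{Vid}
\|\xi_k\|^2-\|\xi_{k-1}\|^2+\|v_k\|^2=2\ip{\xi_k}{v_k}\le2V_k .
\end{equation}
Summing \eqref{Vid} and combining the two estimates, we obtain
\[
\|\xi_n\|^2+\frac{1-3\alpha}{2(1-\alpha)}P\le\|\xi_j\|^2+\frac{2\alpha}{1-\alpha}V_j+\frac{1+\alpha}{4(1-\alpha)}\|v_j\|^2 .
\]
Both fractions on the right are at most $1$, and $V_j\le\|\xi_j\|\|v_j\|$.
\end{proof}

\section{Inertial Projection-type Method}\label{Sec:Method}

The following hypotheses are in force from now on.

\begin{asm}\label{Ass:VI}
The mapping $F:C\to H$ has modulus $\omega$, and the closed convex set
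\[
S:=\{x^*\in C:\ip{F(y)}{y-x^*}\ge0\ \ \forall y\in C\}
\]
is nonempty.
\end{asm}

\noindent
By Minty's lemma every point of $S$ solves VI$(F,C)$. If $F$ is monotone or pseudo-monotone, $S$ is the whole solution set.

\begin{asm}\label{Ass:Par}
The parameters satisfy $\sigma,\gamma\in(0,1)$ and $0\le\alpha<1/3$.
\end{asm}

\begin{algorithm}[H]
\caption{Inertial projection method with feasible iterates}\label{Alg}
\begin{algorithmic}[1]
\State Take $x_0=x_1\in C$ and $n:=1$.
\State Choose any $\alpha_n\in[0,\alpha]$ for which $w_n:=x_n+\alpha_n(x_n-x_{n-1})$ lies in $C$. Put $r_n:=r(w_n)$, and stop if $r_n=0$.
\State Let $\eta_n$ be the largest $\lambda\in\{1,\gamma,\gamma^2,\dots\}$ with
\begin{equation}\label{armijo}
\ip{F(w_n-\lambda r_n)}{r_n}\ge\frac\sigma2\|r_n\|^2 ,
\end{equation}
and put $y_n:=w_n-\eta_nr_n$.
\State With $C_n:=\{x\in H:\ip{F(y_n)}{x-y_n}\le0\}$, put $x_{n+1}:=P_{C\cap C_n}(w_n)$.
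\State Increase $n$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\noindent
The choice $\alpha_n=0$ is always admissible and gives \eqref{SS}. If $C$ is affine, every $\alpha_n\in[0,\alpha]$ is admissible. The trial points of Step~3 lie in $C$, and the search ends by \eqref{proj1} and continuity. Since $y_n\in C$, we have $S\subset C\cap C_n$, so Step~4 is well defined.

\begin{rem}\label{Rem:method}
(a) The update printed in \cite{SILD} is $x_{n+1}=P_{C_n}(w_n)$. It agrees with Step~4 when $C=H$, but the intersection with $C$ cannot be omitted on general affine sets. Let $C=\mathbb R\times\{0\}$, $F(u,v)=(u/2,1)$ on $\mathbb R^2$, and $x_1=(4,0)$. Then $\eta_1=1$ and $P_{C_1}(x_1)=(3,-1)$. Later half-space projections and inertial steps can only lower the second coordinate. So the iterates stay at distance at least $1$ from $C$ for as long as they are defined.\\[-1mm]

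\noindent
(b) In the same example, with $\alpha_n=0$, the update $P_CP_{C_n}$ gives $u_{n+1}=u_n-u_n^3/(32+2u_n^2)$, which converges sublinearly. Step~4 gives $u_{n+1}=u_n/2$.\\[-1mm]

\noindent
(c) Even with Step~4, a single step can be quadratic in the residual. Let $C=\mathbb R\times[0,\infty)$, $F(u,v)=(2u,1)$, $\gamma=1/2$ and $w_n=(u,4u^2)$ with $0<u\le1/2$. Then $r_n=(2u,4u^2)$, $\eta_n=1/2$ and $x_{n+1}-w_n=(0,-2u^2)$. Better rates must therefore come from an argument involving several steps.\hfill$\Diamond$
\end{rem}

\noindent
We write
\begin{gather*}
v_n:=x_n-x_{n-1},\qquad s_n:=x_{n+1}-w_n,\qquad d_n:=\|w_n-y_n\|,\\
g_n:=\ip{F(w_n)}{r_n},\qquad \ell_n:=\ip{F(y_n)}{w_n-y_n}.
\end{gather*}
From \eqref{proj1}, \eqref{armijo} and $x_{n+1}\in C_n$ we get
\begin{equation}\label{basic}
g_n\ge\|r_n\|^2,\qquad \ell_n\ge\frac\sigma2d_n\|r_n\|\ge\frac\sigma2d_n^2,\qquad \ip{F(y_n)}{s_n}\le-\ell_n .
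\end{equation}
The letter $c$ denotes positive constants that depend only on $\alpha,\sigma,\gamma$ and may change from line to line. Until the end of Section~\ref{Sec:Rate}, $\eps>0$ is a given accuracy, the quantities \eqref{scales} are taken at $e:=\gamma\eps/2$, and
\[
\theta:=\frac{\sigma\gamma}{4K}.
\]
The algorithm itself uses none of these quantities.

\begin{lem}\label{Lem:search}
If $\|r_n\|\ge\eps$, then $\frac\gamma2\|r_n\|\le\omega(d_n)\le Kd_n$ and $\ell_n\ge\theta g_n$.
\end{lem}

\begin{proof}
If $\eta_n<1$, the trial $\eta_n/\gamma$ was rejected. Hence
\begin{equation}\label{reject}
\omega(d_n/\gamma)\|r_n\|\ge g_n-\frac\sigma2\|r_n\|^2\ge\frac{g_n}2 ,
\end{equation}
and concavity of $\omega$ gives
\begin{equation}\label{star}
\omega(d_n)\|r_n\|\ge\frac\gamma2g_n .
\end{equation}
If $\eta_n=1$, then $\omega(d_n)\ge d_n=\|r_n\|$. In both cases $\omega(d_n)\ge\frac\gamma2\|r_n\|\ge e$. So $d_n\ge d$ and $\omega(d_n)\le Kd_n$.

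If \eqref{star} holds, then $\ell_n\ge\frac\sigma{2K}\omega(d_n)\|r_n\|\ge\theta g_n$ by \eqref{basic}. If it fails, then $\eta_n=1$ and $\ell_n=\ip{F(y_n)}{r_n}\ge g_n-\omega(d_n)\|r_n\|\ge g_n/2\ge\theta g_n$.
\end{proof}

\section{Convergence Analysis}\label{Sec:Convergence}

\noindent
Let $R\ge\dist(x_1,S)$ and $E_n:=\|v_n\|^2+\|v_{n+1}\|^2$. Since $s_n=v_{n+1}-\alpha_nv_n$ and $w_{n+1}-w_n=s_n+\alpha_{n+1}v_{n+1}$, we have
\begin{equation}\label{moves}
\|s_n\|\le2\sqrt{E_n},\qquad\|w_{n+1}-w_n\|\le2\sqrt{E_n}.
\end{equation}
We first bound the total movement of the iterates.

\begin{lem}\label{Lem:fejer}
For $x^*\in S$ and $1\le j\le n$,
\[
\|x_n-x^*\|^2+\frac{1-3\alpha}2\sum_{k=j+1}^n\|v_k\|^2\le(\|x_j-x^*\|+\|v_j\|)^2 .
\]
In particular, $\{x_n\}$ is bounded and $\sum_nE_n\le cR^2$.
\end{lem}

\begin{proof}
As $x^*\in C\cap C_k$, Step~4 gives $\ip{x_{k+1}-x^*}{s_k}\le0$. Apply Lemma~\ref{Lem:energy} to $\xi_k=x_k-x^*$, and recall that $v_1=0$.
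\end{proof}

\noindent
Take $\Phi$ from Lemma~\ref{Lem:approx} and $\varphi$ from Lemma~\ref{Lem:gap}, and define
\[
D_n:=\max\{\ip{\Phi(w_n)}{v_n},0\},\qquad\Psi_n:=\varphi(w_n)+D_n,\qquad\mu:=\frac\theta{32}.
\]
We have $\Psi_n\ge0$ because $w_n\in C$. The next lemma replaces \eqref{classical} and is the main step of the analysis.

\begin{lem}\label{Lem:key}
If $\|r_n\|\ge\eps$, then
\begin{equation}\label{key}
\Psi_{n+1}\le(1-\mu)\Psi_n-\mu\|r_n\|^2+cK\Lambda E_n .
\end{equation}
\end{lem}

\begin{proof}
Since $g_n\ge\eps^2\ge4e^2$, we have $2\Lambda\delta=2e\sqrt\Lambda\le\sqrt{\Lambda g_n}$. Also $\|r_n\|\le\sqrt{\Lambda g_n}$. So \eqref{proj2} and Lemma~\ref{Lem:approx} give
\[
\ip{\Phi(w_n)}{w_n-z}\le g_n+2\sqrt{\Lambda g_n}\,\|w_n-z\|\qquad\forall z\in C,
\]
and therefore
\begin{equation}\label{phig}
\varphi(w_n)\le3g_n .
\end{equation}

Next, $\|\Phi(w_n)-F(y_n)\|\le\Lambda d_n+2\Lambda\delta$. By \eqref{basic},
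\[
\Lambda d_n\|s_n\|\le\frac\sigma4d_n^2+\frac{\Lambda^2}\sigma\|s_n\|^2\le\frac{\ell_n}2+\frac{\Lambda^2}\sigma\|s_n\|^2 .
\]
Using \eqref{basic}, Lemma~\ref{Lem:search}, \eqref{moves} and $\Lambda\le K$, we obtain
\begin{align}
\ip{\Phi(w_n)}{s_n}&\le-\frac{\ell_n}2+\frac{\Lambda^2}\sigma\|s_n\|^2+\sqrt{\Lambda g_n}\,\|s_n\|\nonumber\\
&\le-\frac\theta4g_n+\Big(\frac{\Lambda^2}\sigma+\frac\Lambda\theta\Big)\|s_n\|^2
\le-\frac\theta4g_n+cK\Lambda E_n .\label{descent}
\end{align}
As $v_{n+1}=\alpha_nv_n+s_n$, this implies
\begin{equation}\label{momentum}
\ip{\Phi(w_n)}{v_{n+1}}\le\alpha D_n+cK\Lambda E_n .
\end{equation}
Replacing $\Phi(w_n)$ by $\Phi(w_{n+1})$ changes the left side by at most $2\Lambda E_n$. Hence
\begin{equation}\label{Drec}
D_{n+1}\le\alpha D_n+cK\Lambda E_n .
\end{equation}

Now apply Lemma~\ref{Lem:gap} with $x=w_n$ and $u=s_n+\alpha_{n+1}v_{n+1}$. By \eqref{moves} and \eqref{phig}--\eqref{momentum},
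\begin{align*}
\varphi(w_{n+1})&\le\varphi(w_n)-\frac\theta4g_n+\alpha^2D_n+6\sqrt{3\Lambda g_nE_n}+cK\Lambda E_n\\
&\le\varphi(w_n)-\frac\theta8g_n+\alpha^2D_n+cK\Lambda E_n ,
\end{align*}
where we used $6\sqrt{3\Lambda g_nE_n}\le\theta g_n/8+216\Lambda E_n/\theta$. Adding \eqref{Drec} and noting that $\alpha+\alpha^2<1/2$, we get
\[
\Psi_{n+1}\le\Psi_n-\frac\theta8g_n-\frac12D_n+cK\Lambda E_n .
\]
Finally, $\mu(\Psi_n+\|r_n\|^2)\le\mu(4g_n+D_n)\le\frac\theta8g_n+\frac12D_n$ by \eqref{phig}.
\end{proof}

\noindent
The initial value $\Psi_1$ cannot be bounded in terms of $\omega$ and $R$, because $\|F\|$ may be large on $S$. One iteration removes this dependence.

\begin{lem}\label{Lem:first}
If $\eps\le R$ and $\|r_1\|\ge\eps$, then $\Psi_2\le cK\Lambda^2R^2$.
\end{lem}

\begin{proof}
We have $D_1=0$, so $D_2\le cK\Lambda R^2$ by \eqref{Drec}. It remains to bound $\varphi(w_2)$. Let $x^*:=P_S(x_1)$. Since $r(x^*)=0$, $w_1=x_1$ and $R\ge\delta$, \eqref{slopes} gives
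\[
\|r_1\|\le2R+\omega(R)\le3\Lambda R,\qquad\omega(\|r_1\|)\le3\Lambda^2R .
\]
Moreover,
\[
g_1-\ell_1\le2\omega(\|r_1\|)\|r_1\|\le18\Lambda^3R^2 .
\]
For $\eta_1<1$ this follows from \eqref{reject}, and for $\eta_1=1$ from $g_1-\ell_1=\ip{F(w_1)-F(y_1)}{r_1}$.

Next, $w_2-w_1=(1+\alpha_2)s_1$, and $\|s_1\|\le R$ because $x^*\in C\cap C_1$. Thus $\|w_2-w_1\|\le2R$, and \eqref{basic} gives $\ip{F(w_1)}{w_2-w_1}\le-\ell_1+6\Lambda^2R^2$. Adding \eqref{proj2} at $w_1$, we find for $z\in C$ that
\[
\ip{F(w_1)}{w_2-z}\le30\Lambda^3R^2+3\Lambda R\|w_2-z\| .
\]
Since $\|\Phi(w_2)-F(w_1)\|\le2\Lambda R+2\Lambda\delta\le4\Lambda R$, it follows that
\[
\varphi(w_2)\le30\Lambda^3R^2+\max_{t\ge0}\Big\{7\Lambda Rt-\frac\Lambda2t^2\Big\}\le55\Lambda^3R^2 .\qedhere
\]
\end{proof}

\noindent
In view of Remark~\ref{Rem:method}(a), we record that the weak convergence statement of \cite{SILD} holds for Algorithm~\ref{Alg}. The argument is the standard one.

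\begin{thm}\label{Thm:weak}
Suppose that Algorithm~\ref{Alg} does not stop. Then $r_n\to0$. If $F$ is monotone, $\{x_n\}$ converges weakly to a solution of {\rm VI}$(F,C)$.
\end{thm}

\begin{proof}
By Lemma~\ref{Lem:fejer}, $v_n\to0$, $s_n\to0$ and $\{w_n\}$ is bounded. Hence $\{F(w_n)\}$, $\{y_n\}$ and $\{F(y_n)\}$ are bounded. If $\|r_n\|\ge\eps$, then $\theta\eps^2\le\ell_n\le\|F(y_n)\|\|s_n\|$, which can happen only finitely often. As $\eps$ is arbitrary, $r_n\to0$ and $g_n\to0$.

For monotone $F$ and $z\in C$, \eqref{proj2} gives $\limsup_n\ip{F(z)}{w_n-z}\le0$. So all weak cluster points of $\{x_n\}$ lie in $S$. For $x^*\in S$ and $\xi_k=x_k-x^*$, \eqref{Vrec} gives $\sum_kV_k<\infty$, and then \eqref{Vid} shows that $\|x_n-x^*\|$ converges. By Opial's lemma \cite[Lem.~2.39]{BC}, these two properties imply weak convergence to a point of $S$.
\end{proof}

\section{Rate of Convergence}\label{Sec:Rate}

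\noindent
Let $N(\eps)$ be the first index $n$ with $\|r(w_n)\|\le\eps$.

\begin{thm}\label{Thm:upper}
Let Assumptions~\ref{Ass:VI} and~\ref{Ass:Par} hold, let $R\ge\dist(x_1,S)$ and $0<\eps\le R$, and let $K=K(\gamma\eps/2)$, $\Lambda=\Lambda(\gamma\eps/2)$. There is a constant $c$, depending only on $\alpha,\sigma,\gamma$, such that
\begin{itemize}
\item[{\rm(a)}] $N(\eps)\le cK^2R^2/\eps^2$ if $C$ is affine;
\item[{\rm(b)}] $N(\eps)\le cK^2\Lambda R^2/\eps^2$ for every closed convex $C$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that $\|r_n\|>\eps$ for $n=1,\dots,N$. Since $KR/\eps\ge1$ and $\Lambda\ge1$, it is enough to prove the stated bounds for $N-1$.

(a) Let $V$ be the closed subspace parallel to $C$. Then $r_n=P_VF(w_n)$ and $s_n\in V$. By \eqref{basic} and Lemma~\ref{Lem:search}, for $n\le N$,
\[
\frac\sigma2d_n\|r_n\|\le\ell_n\le\|P_VF(y_n)\|\,\|s_n\|\le\big(\|r_n\|+\omega(d_n)\big)\|s_n\|\le\frac{3K}\gamma d_n\|s_n\| .
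\]
Thus $\|s_n\|\ge\sigma\gamma\eps/(6K)$. The claim follows from $\sum_n\|s_n\|^2\le cR^2$.

(b) Put $U_n:=1+\Psi_n/\eps^2\ge1$ and $X:=K\Lambda R^2/\eps^2\ge\Lambda$. For $n\le N$, Lemma~\ref{Lem:key} gives
\[
U_{n+1}\le(1-\mu)U_n+\frac{cK\Lambda E_n}{\eps^2}\le U_n\exp\Big(-\mu+\frac{cK\Lambda E_n}{\eps^2}\Big).
\]
Multiplying over $2\le n\le N$ and using Lemma~\ref{Lem:fejer}, we get
\[
\mu(N-1)\le\log U_2+cX .
\]
By Lemma~\ref{Lem:first}, $U_2\le1+c\Lambda X\le1+cX^2$, so $\log U_2\le cX$. Hence $N-1\le cX/\mu\le cKX$.
\end{proof}

\noindent
For Lipschitz operators, \eqref{key} holds at every iteration. This yields a linear rate.

\begin{thm}\label{Thm:linear}
Let Assumptions~\ref{Ass:VI} and~\ref{Ass:Par} hold with $\omega(t)=Lt$, and suppose that Algorithm~\ref{Alg} does not stop.
\begin{itemize}
\item[{\rm(a)}] We have $\sum_n\|r(w_n)\|^2<\infty$, and hence $\min_{k\le n}\|r(w_k)\|^2=o(1/n)$.
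\item[{\rm(b)}] Suppose that there are $\beta,\eps_0>0$ such that
\begin{equation}\label{EB}
\dist(x,S)\le\beta\|r(x)\|\quad\text{for all }x\in C\text{ with }\|r(x)\|\le\eps_0 .
\end{equation}
Then $\{x_n\}$ converges in norm, R-linearly, to a point of $S$.
\end{itemize}
\end{thm}

\begin{proof}
Here $K=\Lambda=L$, and we may take $\Phi=F$ on $C$. Then $\Psi_n$ and $\mu$ do not depend on $\eps$, so \eqref{key} holds for every $n$. Summation gives
\begin{equation}\label{tail}
\mu\sum_{k\ge n}\big(\Psi_k+\|r_k\|^2\big)\le\Psi_n+cL^2\sum_{k\ge n}\|v_k\|^2<\infty ,
\end{equation}
which proves (a).

For (b), let $T_n:=\sum_{k\ge n}(\Psi_k+\|r_k\|^2+\|v_k\|^2)$. For large $n$ we have $\|r_n\|\le\eps_0$, so $\dist(x_n,S)\le\beta\|r_n\|+\|v_n\|$. Lemma~\ref{Lem:fejer}, started at index $n$ with $x^*=P_S(x_n)$, gives
\[
\sum_{k\ge n}\|v_k\|^2\le c(1+\beta)^2\big(\|r_n\|^2+\|v_n\|^2\big).
\]
Together with \eqref{tail} this shows that
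\[
T_n\le\Gamma\big(\Psi_n+\|r_n\|^2+\|v_n\|^2\big)=\Gamma(T_n-T_{n+1}),\qquad\Gamma:=cL^3(1+\beta)^2>1 .
\]
So $T_{n+1}\le(1-1/\Gamma)T_n$ for large $n$. Since $\|v_n\|\le\sqrt{T_n}$, the sequence $\{x_n\}$ converges R-linearly. Its limit lies in $S$ because $\dist(x_n,S)\to0$.
\end{proof}

\begin{rem}
Condition \eqref{EB} holds for strongly monotone Lipschitz operators, and for solvable monotone affine problems on polyhedra in $\mathbb R^m$; see \cite{LuoTseng,Tseng}. It also holds in Remark~\ref{Rem:method}(b), so Theorem~\ref{Thm:linear}(b) is false for the update $P_CP_{C_n}$.\hfill$\Diamond$
\end{rem}

\section{Worst-case Examples}\label{Sec:Examples}

\noindent
We now show that both bounds of Theorem~\ref{Thm:upper} are attained. The operator has three independent blocks. The first is a slow rotation, the usual hard instance for extragradient methods (see, e.g., \cite{Golowich}). The second is a steep scalar function which fixes the outcome of the line search. The third is a fast rotation confined to a small square. The constraint hides this block from the residual, but it dominates $F(y_n)$ and so shortens every step.

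\begin{exm}\label{Exm}
With $\tau$ as in Lemma~\ref{Lem:energy}, put
\[
Q:=\frac{36}\tau,\qquad M:=\frac{10+2Q}{1-\gamma},\qquad A:=2\eps,\qquad e:=2MA=4M\eps .
\]
In this section $d,\delta,K,\Lambda$ are taken at this value of $e$, and $R\ge e$. Let $\eta$ be the smallest element of $\{1,\gamma,\gamma^2,\dots\}$ that is at least $\min\{1,M/K\}$. Then
\begin{equation}\label{eta}
\eta\le\frac M{\gamma K}.
\end{equation}
Define $f(u):=\min\{u/\eta,A\}$ for $u\ge0$. For $u<0$ define
\[
f(u):=\begin{cases}\max\{Mu/\eta,\,-(9+2Q)A\}&\text{if }\eta<1,\\ 0&\text{if }\eta=1.\end{cases}
\]
The function $f$ is non-decreasing and $K$-Lipschitz, and its oscillation is at most $MA=e/2$. Let
\[
\kappa:=\frac{4A}R\le\frac12,\qquad\Omega:=\frac\Lambda2,\qquad
\rho:=\begin{cases}0&\text{in the {\em affine case}},\\ A\sqrt{Q/\Omega}&\text{in the {\em box case}}.\end{cases}
\]
Then $\rho^2\le Q\delta^2/(2M^2)$, so $3\rho\le\delta$. Identify $\mathbb R^2$ with $\mathbb C$, and let $B:=[-\rho,\rho]^2$. Finally, put
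\begin{gather*}
C:=\mathbb C\times\mathbb R\times B,\qquad F(p,u,q):=(i\kappa p,\;f(u),\;i\Omega q),\\
x_0=x_1:=(R/2,\;\eta A,\;\rho/4).
\end{gather*}
\end{exm}

\noindent
The mapping $F$ is monotone, $F(0)=0$, and $\|x_1\|\le R/2+A+\rho/4\le R$. It also has modulus $\omega$. Indeed, take two points of $C$ at distance $t$ and use \eqref{slopes}. If $t\le d$, it suffices that each block is $K$-Lipschitz. If $t\ge d$, the three blocks change by at most $t/2$, $e/2$ and $\frac\Lambda2\min\{t,\delta\}$, and each of these is at most $\omega(t)/2$.\\

\noindent
Put $\Delta:=3\eta A$ in the affine case. In the box case put $\Delta:=24M\eta\rho$ and $\rho_0:=\rho/(6Q)$. We use the box case only when
\begin{equation}\label{large}
\Omega\rho_0\ge4\rho,\qquad\Omega\rho_0\ge20A,\qquad\Delta\le\rho_0/6 .
\end{equation}
We have $\Omega\rho_0/\rho=\Omega/(6Q)$ and $\Omega\rho_0/A=\sqrt{Q\Omega}/(6Q)$, while $\Delta/\rho_0\le144M^2Q/(\gamma\Lambda)$ by \eqref{eta}. So \eqref{large} holds whenever $\Lambda\ge\Lambda_0$, for some $\Lambda_0$ depending only on $\alpha$ and $\gamma$.

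Call a point $(p,\eta A,q)$ {\em regular} if $R/4\le|p|\le3R/4$ and, in addition, $q=0$ in the affine case and $\rho_0/2\le|q|\le3\rho/4$ in the box case. Regular points lie in $C$, and $x_1$ is regular.

\begin{lem}\label{Lem:step}
Let $w_n=(p,\eta A,q)$ be regular. Then $\|r_n\|>\eps$, $x_{n+1}=P_{C_n}(w_n)$, and $s_n$ has the form $(s_p,0,s_q)$ with
\begin{equation}\label{stepp}
\|s_n\|\le\Delta,\qquad\big||p+s_p|^2-|p|^2\big|\le2\Delta^2 .
\end{equation}
In the box case, moreover,
\begin{align}
|q+s_q|&\ge|q|&&\text{if }|q|\le\rho_0,\label{out}\\
\ip{q+s_q}{s_q}&\le\tau|s_q|^2&&\text{if }|q|\ge\rho/2.\label{in}
\end{align}
\end{lem}

\begin{proof}
We have $r_n=(i\kappa p,A,q-z)$ with $z:=P_B(q-i\Omega q)$, so $\|r_n\|\ge A>\eps$. Put
\[
a:=\kappa|p|\in[A,3A],\qquad b:=\ip{i\Omega q}{q-z}.
\]
By \eqref{proj1}, $b\ge|q-z|^2$. In the affine case $b=0$. In the box case,
\begin{equation}\label{bbound}
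\tfrac12\Omega\rho|q|\le b\le2\Omega\rho|q|\le2QA^2 .
\end{equation}
The upper bound follows from $b=-\ip{i\Omega q}z$, $|z|\le2\rho$ and $\Omega\rho^2=QA^2$. For the lower bound, note that $z$ maximizes $\ip{i\Omega q}{q-z'}-\frac12|q-z'|^2$ over $z'\in B$. The choice $z'=-i\rho q/|q|$ gives $b\ge\Omega\rho|q|-\rho^2$, and $\Omega|q|\ge2\rho$ by \eqref{large}.

Since the first and third blocks are linear and skew,
\[
\ip{F(w_n-\lambda r_n)}{r_n}=a^2+Af\big((\eta-\lambda)A\big)+b .
\]
For $\lambda=\eta$ this equals $a^2+b\ge\frac12\|r_n\|^2$, so \eqref{armijo} holds. If $\eta<1$ and $\lambda\ge\eta/\gamma$, then $(\eta-\lambda)A\le-(1-\gamma)\eta A$, and $f$ takes the value $-(9+2Q)A$ there. The expression is then non-positive and \eqref{armijo} fails. Hence $\eta_n=\eta$, and $F(y_n)=(F_p,0,F_q)$ with
\[
F_p=i\kappa(1-i\eta\kappa)p,\qquad F_q=i\Omega\big(q-\eta(q-z)\big).
\]
Note that $\ip{F_p}p=\eta a^2$, $\ip{F_q}q=\eta b$ and $a\le|F_p|\le5A$. The projection of $w_n$ onto $C_n$ is $w_n+s$, where
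\[
s=-\zeta F(y_n),\qquad\zeta:=\frac{\eta(a^2+b)}{|F_p|^2+|F_q|^2},\qquad\|s\|^2=\zeta\eta(a^2+b).
\]
In the affine case $\|s\|\le\eta a\le\Delta$. In the box case $\eta|q-z|\le3\eta\rho\le\rho_0/4$, so \eqref{large} gives
\[
|F_q|\ge\frac{\Omega\rho_0}4\ge|F_p|,\qquad\|s\|\le\frac{4\eta(9+2Q)A^2}{\Omega\rho_0}=24(9+2Q)\eta\rho\le\Delta .
\]
In both cases $w_n+s\in C$, and therefore $s_n=s$. The rest of \eqref{stepp} follows from $|p+s_p|^2-|p|^2=|s_p|^2-2\zeta\eta a^2$ and $\zeta\eta a^2\le\|s\|^2$.

Consider the box case. If $|q|\le\rho_0$, then $b\le A^2/3\le a^2/3$ by \eqref{bbound}. Thus $\zeta|F_q|^2\ge\eta(a^2+b)/2\ge2\eta b$, and
\[
|q+s_q|^2-|q|^2=\zeta\big(\zeta|F_q|^2-2\eta b\big)\ge0 .
\]
If $|q|\ge\rho/2$, then $b\ge QA^2/4\ge a^2/\tau$. Thus $\zeta|F_q|^2\le\eta(a^2+b)\le(1+\tau)\eta b$, so $\eta b\ge(1-\tau)\zeta|F_q|^2$, and
\[
\ip{q+s_q}{s_q}=\zeta\big(\zeta|F_q|^2-\eta b\big)\le\tau|s_q|^2 .\qedhere
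\]
\end{proof}

\begin{lem}\label{Lem:regular}
For every choice of the parameters $\alpha_n\in[0,\alpha]$, the point $w_n$ is regular for all $n\le R^2/(32\Delta^2)$.
\end{lem}

\begin{proof}
We use induction. Let $2\le n\le R^2/(32\Delta^2)$, and let $w_1,\dots,w_{n-1}$ be regular. From $v_1=0$, $v_{k+1}=\alpha_kv_k+s_k$ and \eqref{stepp} we get $\|v_k\|\le2\Delta$ and $\|w_k-x_k\|\le\Delta$ for $k\le n$. The middle coordinate does not move, so we can write $x_k=(p_k,\eta A,q_k)$ and $w_k=(\hat p_k,\eta A,\hat q_k)$.

Let $\pi_k:=|p_k|^2-|p_{k-1}|^2$. Then
\[
|\hat p_k|^2-|p_k|^2=\alpha_k\pi_k+\alpha_k(1+\alpha_k)|p_k-p_{k-1}|^2 ,
\]
and the last term lies in $[0,2\Delta^2]$. By \eqref{stepp}, $|\pi_{k+1}|\le|\pi_k|/3+4\Delta^2$ for $k<n$. As $\pi_1=0$, we have $|\pi_k|\le6\Delta^2$ for $k\le n$. Hence
\[
\big||\hat p_n|^2-R^2/4\big|\le6n\Delta^2\le3R^2/16 ,
\]
and $R/4\le|\hat p_n|\le3R/4$. This settles the affine case.

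In the box case, let $j$ be the last index below $n$ with $|\hat q_j|>\rho_0$. It exists because $|\hat q_1|=\rho/4$. Then $|q_{j+1}|\ge\rho_0-\Delta$. For $j<k<n$, \eqref{out} gives
\[
|q_{k+1}|\ge|\hat q_k|\ge|q_k|+\alpha_k\big(|q_k|-|q_{k-1}|\big).
\]
So the decreases $\chi_k:=\max\{|q_{k-1}|-|q_k|,0\}$ satisfy $\chi_{k+1}\le\chi_k/3$ for these $k$, and $\chi_{j+1}\le2\Delta$. It follows that $|q_n|\ge|q_{j+1}|-\Delta$, and $|\hat q_n|\ge\rho_0-3\Delta\ge\rho_0/2$.

For the upper bound, let $j$ instead be the last index below $n$ with $|\hat q_j|<\rho/2$. Then $|q_{j+1}|\le\rho/2+\Delta$. By \eqref{in}, Lemma~\ref{Lem:energy} applies to $\{q_k\}$ from index $j+1$ to index $n$, and gives $|q_n|\le|q_{j+1}|+2\Delta$. Hence $|\hat q_n|\le\rho/2+4\Delta\le3\rho/4$.
\end{proof}

\begin{thm}\label{Thm:lower}
Let Assumption~\ref{Ass:Par} hold. There are $M,c_0>0$, depending only on $\alpha$ and $\gamma$, with the following property. Let $\omega$ be any modulus, let $0<4M\eps\le R$, and let $K=K(4M\eps)$, $\Lambda=\Lambda(4M\eps)$. Then there are monotone problems with modulus $\omega$, and starting points with $\dist(x_1,S)\le R$, such that for every choice of the inertial parameters
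\begin{itemize}
\item[{\rm(a)}] $N(\eps)\ge c_0K^2R^2/\eps^2$, where $C=\mathbb R^3$;
\item[{\rm(b)}] $N(\eps)\ge c_0K^2\Lambda R^2/\eps^2$, where $C=\mathbb R^3\times[-\rho,\rho]^2$ for some $\rho\ge0$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemmas~\ref{Lem:step} and~\ref{Lem:regular}, $N(\eps)>R^2/(32\Delta^2)$ in Example~\ref{Exm}. Recall that $e=4M\eps$. In the affine case \eqref{eta} gives $\Delta\le3e/(2\gamma K)$, which proves (a). It also proves (b) when $\Lambda<\Lambda_0$, after decreasing $c_0$. When $\Lambda\ge\Lambda_0$ we use the box case. There \eqref{eta} and $3\rho\le\delta=e/\sqrt\Lambda$ give $\Delta\le8M^2e/(\gamma K\sqrt\Lambda)$, which proves (b).
\end{proof}

\begin{rem}
(a) Theorems~\ref{Thm:upper} and~\ref{Thm:lower} differ only by constant factors, in the number of iterations and in the accuracy, and these do not depend on $\omega$. For Lipschitz and H\"older moduli the factor in the accuracy can be absorbed into the other one. This gives the table of Section~\ref{Sec:Intro}.\\[-1mm]

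\noindent
(b) During the iterations counted above, every $\alpha_n\in[0,\alpha]$ is admissible and $P_{C_n}(w_n)\in C$. So the lower bounds hold equally for the update $P_{C_n}$ of \cite{SILD} and for the update $P_CP_{C_n}$.\hfill$\Diamond$
\end{rem}

\section{Final Remarks}\label{Sec:Final}

Once the iterates are kept feasible, an affine feasible set is not needed for convergence, nor for linear convergence under an error bound. It does affect the worst-case complexity, by the factor $\Lambda$. This factor is the Lipschitz constant for Lipschitz operators and a power of $1/\eps$ for H\"older operators. Bounds on two variables suffice to produce it, and no rule for choosing $\alpha_n$ in $[0,\alpha]$ removes it.

Our lower bounds concern this algorithm and not all methods for the problem class. We count iterations, each of which includes a projection onto $C\cap C_n$, and the sublinear bounds refer to the best residual found so far. We do not know whether the factor $\Lambda$ disappears when the step inside the residual is rescaled adaptively, as is also proposed in \cite{SolodovSvaiter}. Nor do we know whether Theorem~\ref{Thm:upper}(b) survives if an infeasible extrapolated point is projected onto $C$ instead of being avoided by the choice of $\alpha_n$.

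\end{document}
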